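# Learning from a Small Clean Pile and Large Noisy Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a small pile of correctly labeled examples is worth to a learner that also holds large piles with label noise. For VC dimension $d$ and $n$ noisy examples, the critical size of the clean pile is about $n/\ln(n/d)$. In this range we find the minimax error, including its leading constant, for $d\le2$, and to within a factor of $1.22$ for every $d$. For every $d$, we show that a scarce clean label is worth $\frac12\ln(n/d)$ nats, and that no way of merging a subset of the data is optimal in general.

## 1 Introduction

Crammer, Kearns and Wortman [1] consider a learner holding a little clean data together with larger piles at increasing noise rates. They choose a prefix of the piles to merge by minimizing a generalization bound. A small clean pile fits this scheme badly. Merged with the noisy piles, it barely changes the noise rate. Used alone, it leaves almost all of the data unread. Can a learner profit from both kinds of data at once, and by how much?

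The two extremes are well studied. With $n_0$ clean examples the optimal error is asymptotically $d/n_0$ [2, 3]. With $n$ noisy examples it is of order $dL/n$, where $L=\ln(n/d)$ [4]; see [5, 6] for refinements. These bounds concern data of one quality, and their unspecified constants are too coarse to show whether combining helps. The closest work on mixed data that we know gives bounds in which each source contributes in proportion to its size, for corrupted labels [7] and for sparse recovery [8].

We find that the contributions do not add. Let noisy pile $i$ have $n_i$ examples and noise rate $\eta_i$, and set

$$D_i=(1-2\eta_i)\ln\frac{1-\eta_i}{\eta_i},\qquad J=\sum_{i\ge1}n_iD_i,\qquad \theta=\lim\frac{n_0L}{J}.$$

Up to factors of $1+o(1)$, the minimax error lies between

$$\frac d{n_0}\left(1-e^{-\theta}\right)\qquad\text{and}\qquad\frac d{n_0}\min\{1,\ln(1+\theta)\},$$

and for $d\le2$ it equals the first expression. For $d\ge3$ we do not close the gap. The bounds agree to second order in $\theta$, however, which determines the worth of a scarce clean label for every $d$. The upper bound comes from reading the examples in an order that makes each unexpected clean label as informative as possible.

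## 2 Sifting a Sparse Vector from Corrupted Bits

We start with a game on a fixed set of positions, which Section 3 turns into a learning algorithm. Throughout the paper the noise rates $0=\eta_0<\eta_1<\dots<\eta_K<1/2$ are fixed and $L\to\infty$. Implicit constants may depend on the noise rates and on $\theta$, but never on $d$. Expressions such as $\ln(1+\theta)/\theta$ are extended to $\theta=0$ by continuity.

### 2.1 Problem Description

We are given a family $V\subseteq\{0,1\}^M$ of VC dimension at most $d$, where $\ln(M/d)=L+O(1)$. Each member of $V$ has at most $R=\lceil dL^2\rceil$ ones. An unknown $y\in V$ is fixed. Independently, each position $j$ receives a type $i\in\{0,\dots,K\}$ with probability $a_i$, and a label equal to $y_j$ flipped with probability $\eta_i$.

We must discard positions one at a time until $u_0=\lceil RL\rceil$ remain. The type and label of a position are revealed only when it is discarded. Discarding a position with $y_j=1$ is a *loss*, and the loss is *clean* if the position has type $0$. Let $A$ be the number of losses and $A_0$ the number of clean losses. Put

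$$\bar D=\sum_{i\ge1}a_iD_i,\qquad t=a_0L/\bar D,$$

and assume $t\to\theta<\infty$. Then $a_0=O(1/L)$, and $\bar D$ is bounded away from zero.

Our strategy, the *sieve*, keeps the set $U$ of remaining positions and a distribution $\pi$ on $V$, initially uniform. It repeats three steps.

1. Discard the first $j\in U$ that minimizes $p_j=\pi\{v:v_j=1\}$.
2. Update $\pi$ by Bayes' rule from the type and label of $j$.
3. If $|U|$ has shrunk by a factor of at least $e^{\sqrt L}$ since the last refresh, *refresh*: replace $\pi$ by $(\pi+\pi_U)/2$. Here $\pi_U$ is uniform over one representative of each restriction of $V$ to $U$. The start of the game counts as a refresh.

Handling the most confident point first is an idea from self-directed learning [9, 10], and the mixing step is borrowed from expert tracking [11].

### 2.2 Counting the Losses

Write $u=|U|$, and let $p$ be the value of $p_j$ at the discarded position. Since $\sum_jp_j\le R$, we have $p\le R/u\le1/L$. We measure progress by

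$$\sigma=-\ln\pi\{v:v\text{ agrees with }y\text{ on }U\}\ge0.$$

Given the type, let $\rho$ be the probability of the revealed label under $\pi$, divided by its probability under $y$. Bayes' rule adds $\ln\rho$ to $\sigma$, and removing $j$ from $U$ cannot increase $\sigma$. Given the past, $\mathrm E\rho\le1$, and hence $\mathrm E\ln\rho\le0$. A refresh adds at most $\ln2$ to $\sigma$, and there are $O(\sqrt L)$ refreshes.

On a loss of type $i\ge1$,

$$\mathrm E\ln\rho=(1-\eta_i)\ln\frac{\eta_i+(1-2\eta_i)p}{1-\eta_i}+\eta_i\ln\frac{1-\eta_i-(1-2\eta_i)p}{\eta_i}\le-D_i+\frac1{\eta_iL}.\tag{1}$$

On a clean loss, $\ln\rho=\ln p\le-\ln(u/R)$. We now compare this drop with $\sigma$ itself.

After a refresh with $u'$ positions left, Sauer's lemma gives $\sigma\le d\ln(eu'/d)+\ln2$. Say that the run *fails* when $\sigma$ first exceeds its value after the last refresh by more than $\sqrt L$. Between refreshes $e^\sigma$ is a nonnegative supermartingale. By the maximal inequality, the run fails with probability $O(\sqrt L\,e^{-\sqrt L})$. There are at most $R$ losses in all, so those after a failure contribute $o(d)$ in expectation.

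Before a failure, $u'\le e^{\sqrt L}u$ gives $\sigma/d\le\ln(u/R)+3\sqrt L$ for large $L$. A clean loss therefore takes $\sigma$ to at most

$$\sigma-\sigma/d+3\sqrt L.\tag{2}$$

So a noisy loss removes a constant from $\sigma$ on average, while a clean loss removes a fixed fraction of it.

We combine the two effects in a potential. Let $s=\sigma/(dL)$, let $k$ be the number of clean losses so far, and fix $k^*\in\{d,\infty\}$. Suppose that the functions $\phi_k:[0,\infty)\to[0,\infty)$ are concave and differentiable, that $0\le\phi_k'\le1$, and that

$$\phi_k'(s)+td\,[\phi_k(s)-\phi_{k+1}(s-s/d)]\ge1\qquad(s\ge0,\ k<k^*).\tag{3}$$

Follow the potential $\phi_k(s)$ until the game ends, the run fails, or $k=k^*$. It starts at no more than $\phi_0(1)+o(1)$, and all the refreshes together add $o(1)$.

Whether the next step is a loss is determined by the past. If it is not, concavity and $\mathrm E\ln\rho\le0$ show that the potential does not increase in expectation. If it is, then (1), (2) and (3) bound the expected change by

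$$-\phi_k'(s)\frac{\bar D-O(1/L)}{dL}-a_0[\phi_k(s)-\phi_{k+1}(s-s/d)]+\frac{3a_0\sqrt L}{dL}\ \le\ -(1-o(1))\frac{\bar D}{dL}.$$

Since the potential is nonnegative, summing over the steps gives

$$\mathrm E[\text{losses incurred while }k<k^*]\le(\phi_0(1)+o(1))\,\frac{dL}{\bar D}.\tag{4}$$

We apply (4) twice. First take $k^*=\infty$ and $\phi_k(s)=\ln(1+ts)/t$ for all $k$. By concavity, the left side of (3) is at least $(1+ts)\phi_k'(s)=1$.

Next suppose $d\le2$. Take $k^*=d$, $\phi_d=0$, and

$$\phi_k(s)=\frac{d-k}{dt}\left(1-e^{-dts/(d-k)}\right)\qquad(k<d).\tag{5}$$

For $k=d-1$, the left side of (3) is $e^{-dts}+(1-e^{-dts})=1$. For $d=2$ and $k=0$ we have $\phi_1(s/2)=\phi_0(s)/2$, so it is $e^{-ts}+(1-e^{-ts})=1$. Each loss is clean with conditional probability $a_0$, so $\mathrm E\min\{d,A_0\}$ is $a_0$ times the left side of (4).

These two choices give the following lemma.

**Lemma 1** *Uniformly over $V$ and $y\in V$, the sieve satisfies*

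$$\mathrm EA\le\left(\frac{\ln(1+\theta)}\theta+o(1)\right)\frac{dL}{\bar D}.$$

*If $d\le2$, it also satisfies*

$$\mathrm E\min\{d,A_0\}\le a_0\left(\frac{1-e^{-\theta}}\theta+o(1)\right)\frac{dL}{\bar D}.$$

## 3 Classification with Clean and Noisy Piles

Let $\mathcal H$ be a class of binary functions of VC dimension at most $d$. We take the domain to be countable to avoid questions of measurability. The target $f\in\mathcal H$ and the input distribution $P$ are unknown. For $i=0,\dots,K$, pile $N_i$ holds $n_i$ independent examples whose labels are flipped independently with probability $\eta_i$.

The learner knows $\mathcal H$, the noise rates and the pile of each example. It may randomize, and it may output any function $h$. Its error is $P(h\ne f)$. We study the minimax error

$$\mathcal E=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_{P,f}\ \mathrm E\,P(h\ne f).$$

Let $n=n_1+\dots+n_K$ and $L=\ln(n/d)\to\infty$, so that $J=\Theta(n)$. The dimension $d$ may vary with $n$. Unless stated otherwise, $n_0L/J\to\theta<\infty$.

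We use two published results.

* **Empirical risk minimization** [4, 5]. Given $m\ge1$ examples at a fixed noise rate below $1/2$, with probability at least $1-\delta$ an empirical risk minimizer has error $O\big((d\ln(e+m/d)+\ln(1/\delta))/m\big)$.
* **The one-inclusion rule** [2]. There is a deterministic prediction rule, symmetric in its training examples, with the following property. In any finite sample correctly labeled by a member of $\mathcal H$, at most $d$ examples are mispredicted from the others. Its expected error with $m$ clean examples is therefore at most $d/(m+1)$.

### 3.1 An Algorithm That Uses Both Kinds of Data

The algorithm uses the sieve to find a small region containing the errors of a rough classifier, and then learns that region again. Bousquet and Zhivotovskiy [12] resolve a region of abstention in a similar way.

1. Set aside two batches of $m=\lceil n/\sqrt L\rceil$ examples from the largest noisy pile. Let $h_0$ minimize the empirical error on the first batch. Add $h_0$ modulo 2 to all functions and labels, so that $h_0\equiv0$. This change is undone at the end.
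2. Drop every pile with fewer than $n/L^2$ remaining examples. Let $n_i'$ be the resulting sizes and $n'$ their sum. Set $a_i=n_i'/n'$ and $M=\lfloor(1-1/L)n'\rfloor$.
3. Leave a uniformly random one of $M$ positions empty. Fill each other position by drawing a type from $(a_i)$ and taking an unused example from that pile.
4. For each input $x$, put $x$ in the empty position and run the sieve, stopping if $x$ is discarded. Here $V$ consists of the labelings of the $M$ inputs by $\mathcal H$ that have at most $R$ ones. Any undefined Bayes update is skipped. Let $S$ be the set of $x$ that are never discarded.
5. If $d\le2$ and $\theta>0$, train the one-inclusion rule on the clean examples drawn in step 3. Add to $S$ every input on which it predicts $1$.
6. Outside $S$, predict $0$. On $S$, use an empirical risk minimizer for the examples of the second batch that fall in $S$.

These choices give $M\sim n$, $M\bar D\sim J$ and $a_0L/\bar D\to\theta$.

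*Exceptional events.* By a Chernoff bound, some pile runs out in step 3 with probability $e^{-\Omega(n/L^4)}$, and we then output anything. With probability at least $1-d/n$ we have $P(f=1)=O(dL^{3/2}/n)$. In that case $M$ random inputs include more than $R$ ones of $f$ with probability at most $2^{-R}\le d/n$. Together these events add $O(d/n)$ to the expected error. In particular, we may analyze step 3 as if the piles were unlimited.

*Error outside $S$.* Place a random test input in the empty position, and imagine giving it a random type and label as well. We then have $M$ independent examples, and the test position is uniform and independent of them. Whether a position is discarded does not depend on its own type or label. Hence the set produced in step 4 satisfies

$$\mathrm EP(S)=u_0/M,\qquad \Pr[f(x)=1,\ x\notin S]=\mathrm EA/M.$$

Applying Lemma 1 conditionally on the inputs bounds the expected error outside $S$ by

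$$\left(\frac{\ln(1+\theta)}\theta+o(1)\right)\frac{dL}J.\tag{6}$$

Now suppose step 5 is used. Let $G_j$ be the event that position $j$ is a loss and that the one-inclusion rule, trained on the other clean examples, predicts $0$ there. The expected error outside $S$ is $M^{-1}\sum_j\Pr[G_j]$. Given the inputs, $G_j$ is independent of the type of $j$, so

$$a_0\sum_j\Pr[G_j]=\mathrm E\,\#\{j\text{ of type }0:G_j\text{ holds}\}\le\mathrm E\min\{d,A_0\}.$$

The second part of Lemma 1 then improves (6) to

$$\left(\frac{1-e^{-\theta}}\theta+o(1)\right)\frac{dL}J.\tag{7}$$

*Error inside $S$.* The same counting shows that the rule in step 5 has expected error at most $d/(Ma_0)=O(dL/n)$. That step adds at most this amount plus $\mathrm EP(f=1)$ to $\mathrm EP(S)$. In all cases, therefore, $\mathrm EP(S)=O(dL^3/n)$.

Condition on $S$ and put $q=P(S)$. The second batch has $B\sim\mathrm{Bin}(m,q)$ examples in $S$. We apply the bound for empirical risk minimization to $P(\cdot\mid S)$ and integrate over $\delta$. For a constant $C$, the expected error on $S$ is at most

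$$Cd\ \mathrm E\,\frac{q\ln(e+B/d)}{B+1}\le\frac{Cd}{m+1}\ln\left(e+\frac{(m+1)q}d\right).$$

Here we used Jensen's inequality and the identity $\frac q{r+1}\Pr[B=r]=\frac1{m+1}\Pr[\mathrm{Bin}(m+1,q)=r+1]$. Averaging over $S$ with Jensen's inequality again gives $O(d\sqrt L\ln L/n)=o(dL/J)$. We record the conclusion.

**Lemma 2** *For all $\mathcal H$, $f$ and $P$, the expected error of the algorithm is at most (6). If $d\le2$, it is at most (7).*

### 3.2 A Hard Class

The lower bound uses random paths in trees, the construction that Li, Long and Srinivasan [3] used for clean data. We choose the weight of each node just below the level at which the noisy piles could identify it. The analysis follows the usual proof of the strong converse in channel coding.

Fix an integer $\ell\ge1$ and $0<\xi<1/3$, and set

$$b=\lfloor e^{(1-\xi)L/\ell}\rfloor,\qquad w=\frac{(1-3\xi)L}{\ell J}.$$

Take $d$ complete $b$-ary trees of depth $\ell$, and give each non-root node probability $w$. These probabilities sum to at most $2db^\ell w=O(Le^{-\xi L})$. The remaining mass goes to one extra point, always labeled $0$.

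A function in $\mathcal H$ is the indicator of one root-to-leaf path in each tree. No two nodes of one tree are shattered, so the VC dimension is $d$. We draw the target uniformly from $\mathcal H$, and may then assume that the learner is deterministic.

Fix a tree with true path $v_1,\dots,v_\ell$ and a level $j$. Condition on the other trees' paths and on $v_1,\dots,v_{j-1}$. Let $F$ be the event that no clean input lies in $\{v_j,\dots,v_\ell\}$. Let $\hat c$ be the unique node at level $j$ that the learner labels $1$, if there is exactly one. Unless $\hat c=v_j$, the learner pays at least $w$ at this level. We claim that

$$\Pr[F,\ \hat c=v_j]=o(1).\tag{8}$$

For a node $c$, define $\Lambda_c$ as a product over the noisy examples at $c$. An example from pile $i$ contributes $(1-\eta_i)/\eta_i$ if its label is $1$, and the reciprocal otherwise. For each of the $b$ candidates $c$ for $v_j$, let $Z_c$ be the average, over all paths from $c$ to a leaf, of the product of $\Lambda$ along the path.

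Let $\mathrm E_0$ denote expectation when the target is changed to $0$ on levels $j,\dots,\ell$ of this tree. On $F$, the likelihood ratio of the true target to the changed one is $\prod_{r\ge j}\Lambda_{v_r}$. Averaging over the path, for any $z>0$,

$$\Pr[F,\ \hat c=v_j,\ Z_{v_j}\le z]\le\frac1b\sum_c\mathrm E_0\big[Z_c\,\mathbf 1\{\hat c=c,\ Z_c\le z\}\big]\le\frac zb.\tag{9}$$

It remains to show that $Z_{v_j}$ is rarely large. At a node $c$ of the true path, $\ln\Lambda_c$ has mean $wJ=(1-3\xi)L/\ell$ and variance $O(wn)=O(L)$. Let $\Gamma$ be the event that $\Lambda_c\le b^{1-\xi}$ at all $\ell$ such nodes. Chebyshev's inequality gives $\Pr[\Gamma]=1-o(1)$.

Given the target, the inputs and the labels on the true path, the variables $\Lambda_c$ at the other nodes of the tree are independent with mean $1$. Among the paths from $v_j$ to a leaf, at most a fraction $b^{-(r-1)}$ share exactly $r$ nodes with the true path. Hence

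$$\mathrm E[Z_{v_j}\mathbf 1_\Gamma]\le\sum_{r=1}^\ell b^{-(r-1)}b^{(1-\xi)r}\le\ell\,b^{1-\xi}.$$

With $z=b^{1-\xi/2}$, Markov's inequality and (9) prove (8).

Since $\Pr[F]=(1-(\ell-j+1)w)^{n_0}$, summing over trees and levels gives

$$\mathcal E\ge(1-3\xi)\frac{dL}J\left(\frac1\ell\sum_{r=1}^\ell e^{-(1-3\xi)\theta r/\ell}-o(1)\right).$$

Letting $\ell\to\infty$ and $\xi\to0$ after $L\to\infty$ yields the bound we need.

**Lemma 3** $\displaystyle\mathcal E\ge\left(\frac{1-e^{-\theta}}\theta-o(1)\right)\frac{dL}J.$

### 3.3 Putting It All Together

The one-inclusion rule on the clean pile alone gives $\mathcal E\le d/n_0$. With Lemmas 2 and 3, this covers every finite $\theta$.

Suppose instead that $n_0L/J\to\infty$. Fix any $\theta'>0$, and enlarge $N_1$ until the recomputed ratio first falls below $\theta'$. Extra data cannot increase $\mathcal E$, so Lemma 3 gives $\mathcal E\ge(1-e^{-\theta'}-o(1))\,d/n_0$. Since $\theta'$ is arbitrary, this completes the proof of our main result.

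**Theorem 1** *Let $L=\ln(n/d)\to\infty$. If $n_0L/J\to\theta\in[0,\infty)$, then*

$$\frac{1-e^{-\theta}}\theta-o(1)\ \le\ \frac J{dL}\,\mathcal E\ \le\ \frac{\min\{1,\ln(1+\theta)\}}\theta+o(1).$$

*If moreover $d\le2$, then $J\mathcal E/(dL)\to(1-e^{-\theta})/\theta$. If $n_0L/J\to\infty$, then $\mathcal E=(1+o(1))\,d/n_0$ for every $d$.*

The ratio of the two bounds is largest at $\theta=e-1$, where it equals $1/(1-e^{1-e})<1.22$.

The theorem also puts a price on clean labels. By the case $\theta=0$, noisy piles alone need total information $J^*=dL/\mathcal E$, to leading order, to reach error $\mathcal E$. Each clean label therefore stands in for $(J^*-J)/n_0$ nats. Taylor's theorem and the inequality $x\coth x\le1+x^2/3$ give

$$\frac\theta{\ln(1+\theta)}=\int_0^1(1+\theta)^r\,dr\ge1+\frac\theta2-\frac{\theta^2}{12},\qquad\frac\theta{1-e^{-\theta}}\le1+\frac\theta2+\frac{\theta^2}{12}.$$

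Substituting these in Theorem 1 gives the price.

**Corollary 1** *For every $d$ and $0<\theta<\infty$,*

$$\left|\frac{J^*-J}{n_0L}-\frac12\right|\le\frac\theta{12}+o(1).$$

*If $n_0L/J\to\infty$, then $(J^*-J)/(n_0L)\to1$.*

For small $\theta$, one clean label thus replaces about $\ln(n/d)/(2D_i)$ labels from pile $i$. Its worth doubles once clean labels are plentiful.

### 3.4 Comparison with Merged Subsets

We return to the scheme of [1], with one noisy pile and $0<\theta<\infty$. A *merging learner* chooses $m_0\le n_0$ and $m_1\le n_1$ in advance. It receives that many examples from the two piles in random order, without their pile names, and may process them in any way.

Using the better pile alone gives error $(1+o(1))\min\{d/n_0,\ dL/J\}$. To see that no merging learner does better, pass to a subsequence on which $m_1/n\to c$.

If $c=0$, reveal the pile names and enlarge the sample to $n_0$ clean and $\lceil c'n\rceil$ noisy examples, for any fixed $c'>0$. Lemma 3 bounds the error below by $(1-e^{-\theta/c'}-o(1))\,d/n_0$. Now let $c'\to0$.

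If $c>0$, the flipped positions are uniformly distributed given their number, which is $\mathrm{Bin}(m_1,\eta_1)$. Compare this with independent noise at rate $\bar\eta=m_1\eta_1/(m_0+m_1)\to\eta_1$, where the number of flips is $\mathrm{Bin}(m_0+m_1,\bar\eta)$. The means agree, and the variances diverge with ratio tending to $1$. By the local limit theorem, the two samples are at total variation distance $o(1)$.

The proof of (8) applies unchanged at noise rate $\bar\eta$ with no clean examples. Its conclusion then transfers to the merged sample, so the error is at least $(1-o(1))\,dL/(cJ)$.

**Corollary 2** *With one noisy pile and $0<\theta<\infty$, the minimax error of merging learners is $(1+o(1))\min\{d/n_0,\ dL/J\}$. At $\theta=1$ this exceeds $\mathcal E$ by an asymptotic factor of at least $1/\ln2>1.44$ for every $d$, and of exactly $e/(e-1)>1.58$ for $d\le2$.*

The table lists the limiting errors in units of $dL/J$.

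| $\theta$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Best merged subset | 1 | 1 | 1 | 0.500 | 0.250 |
| Upper bound, every $d$ | 0.893 | 0.811 | 0.693 | 0.500 | 0.250 |
| Lower bound, exact for $d\le2$ | 0.885 | 0.787 | 0.632 | 0.432 | 0.245 |

## 4 Further Research

We conjecture that the lower bound of Theorem 1 is exact for all $d$. The obstacle lies in (2), where every clean loss removes a fraction $1/d$ of $\sigma$. If the $(k+1)$st clean loss removed a fraction $1/(d-k)$, the potentials (5) would prove the conjecture. We do not know how to arrange this for a general class.

Our noise rates are fixed, so every pile is either perfectly clean or noisy at a constant rate. It remains to determine how small a noise rate must be, as a function of $n$, for a pile to be worth as much as a clean one. Finally, the sieve enumerates the labelings of the sample, and we do not know whether its guarantee can be obtained more efficiently.
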